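\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathbb E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\bs}{\bar\sigma}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{The Worst-Case Order of Error of Stochastic Time Scaling and Averaging\\ on Smooth Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maulen-Soto, Fadili, Attouch and Ochs obtain convergence rates for a stochastic inertial system with implicit Hessian-driven damping by writing its trajectory as an average of a stochastic gradient flow and applying Jensen's inequality. We determine how far these rates can be improved on convex functions with $L$-Lipschitz gradient, in unrestricted dimension. For every averaging measure, every bounded noise envelope, every $L$ and every horizon, one deterministic variational formula gives the worst-case expected error of the averaged flow up to absolute constants. This covers the inertial system for every admissible viscous damping, with the geometric damping tied to it as in their work. In the formula, smoothness is a budget $1/L$ that the averaging weights must share. As a result the worst case is not additive over noise injections, even up to constants, unlike the known worst case of the last iterate of stochastic gradient descent. For the damping $\alpha/t$ with $\alpha\ge3$, the rate $\cO(t^{-2})$ holds in expectation exactly when $t$ times the noise envelope is square integrable. For $\alpha>3$, the same condition characterizes the almost sure rate $o(t^{-2})$.
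\end{abstract}

\section{Introduction}

\subsection{Problem Statement}

Let $f$ be a convex function on a real separable Hilbert space $\HH$. We assume that it has a minimizer and an $L$-Lipschitz gradient. The system
\begin{equation}\label{sys}\tag{S-ISIHD}
\begin{cases}
dX=V\,dt,\\
dV=-\gamma(t)V\,dt-\nabla f(X+\beta(t)V)\,dt+\sigma(t,X+\beta(t)V)\,dW,\qquad t>t_0>0,
\end{cases}
\end{equation}
models an inertial method that minimizes $f$ from noisy gradients. To the viscous damping $\gamma$, associate
\[
p(t)=\exp\int_{t_0}^t\gamma,\qquad \Gamma(t)=p(t)\int_t^\infty\frac{du}{p(u)},\qquad \theta(t)=\int_{t_0}^t\Gamma .
\]
Throughout, the geometric damping is $\beta=\Gamma$. For this choice, Maulen-Soto, Fadili, Attouch and Ochs \cite{MFAO} showed that $X(t)$ is a weighted average of a stochastic gradient flow run up to time $\theta(t)$, plus a term due to the initial velocity.

Let $\bs(t)$ be a bound on $\sup_x\|\sigma(t,x)\|_{\rm HS}$. The rates in expectation of \cite[Section 3.2]{MFAO} assume $\sqrt\theta\,\Gamma\bs\in L^2$. For $\gamma=\alpha/t$ with $\alpha>3$, $f\in C^2$ and $t^2\bs\in L^2$, \cite[Section 3.3]{MFAO} gives an error $\cO(t^{-2})$ in expectation and $o(t^{-2})$ almost surely. We ask for the best bound on $\EE[f(X(t))-\min f]$ that can be stated in terms of $\gamma$, $\bs$, $L$, $t$ and the size of the initial data.

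\subsection{Motivations}

The analysis of \cite{MFAO} bounds the error of the flow at each time and then applies Jensen's inequality. This can lose in two ways. One instance need not be bad at all times simultaneously. Also, on a smooth function the value at an average can be far below the average of the values.

The second gain is hard to quantify. On a quadratic function, independent noise injections cancel in the average. On an asymmetric function, the drift removes displacements of one sign faster than those of the other, so the injections leave biases that add up. A sharp bound has to account for both effects at all time scales.

\subsection{Objectives and Contributions}

Let $\mu$ be a probability measure on $[0,S]$, used to average the flow. Let $N$ be the measure that records the squared initial distance, as an atom at $0$, and the allowed noise variance at each later time. Put
\begin{equation}\label{w}
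w(u)=\int_{[u,S]}e^{-L(r-u)}\,d\mu(r),\qquad d\tmu(u)=Lw(u)\,du\quad\text{on }[0,S].
\end{equation}
For a finite measure $m$ on $[0,S]$ and a Borel function $\tau\ge0$, put
\begin{equation}\label{K}
K^m_\tau(u)=\sup_{y>0}\frac1y\,m\{r\in[u,S]:\ r-u+\tau(r)\le y\}.
\end{equation}
This is the weak $L^1(m)$ quasi-norm of $r\mapsto \one_{r\ge u}/(r-u+\tau(r))$. Our formula is
\begin{equation}\label{Phi}
\Phi(\mu,N)=L\int w^2\,dN+\inf\Big\{\int K^{\tmu}_\tau\,dN:\ \tau\ge0,\ \int\tau\,d\tmu\le\frac1L\Big\}.
\end{equation}
The worst-case error of the flow at a single time $r$ has the kernel $1/(r-u+1/L)$, and Jensen's inequality leads to its $L^1(\mu)$ norm. Formula \eqref{Phi} makes three changes. The norm becomes a weak norm. The constant $1/L$ becomes a function $\tau$ of mean at most $1/L$. The response to noise over times shorter than $1/L$ is counted separately, by the first term.

\begin{itemize}
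\item The worst-case expected error of the averaged flow, over all dimensions, lies between $\Phi/128$ and $96\,\Phi$ (Theorem~\ref{main}). No regularity of $\mu$ is needed, and the noise intensity only has to be bounded. For the lower bound, finite-dimensional separable functions with additive noise suffice.
\item The same formula describes \eqref{sys} for every locally bounded $\gamma\ge0$ with $1/p\in L^1$ (Theorem~\ref{inertial}).
\item The worst case is not additive in the noise. For $\gamma=3/t$, a family of about $\log t$ noise bursts can be worse, by a factor of order $\log t$, than the sum of their separate worst cases (Proposition~\ref{nonadd}). At constant noise intensity, averaging checkpoints at spacing $h\ge2/L$ leaves a factor $\log(Lh)$, however many checkpoints are used (Corollary~\ref{check}).
\item When $1\le\gamma\Gamma\le3/2$, we characterize the envelopes that give the rate $\cO(1/\theta)$. In particular $\sqrt\theta\,\bs\in L^2$ suffices, which removes a factor $\Gamma$ from the hypothesis of \cite{MFAO} (Corollary~\ref{regular}).
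\item For $\gamma=\alpha/t$, the condition $t\bs\in L^2$ is necessary and sufficient for $\cO(t^{-2})$ in expectation if $\alpha\ge3$, and for $o(t^{-2})$ almost surely if $\alpha>3$. We also find the rates under power-law noise for all $\alpha>1$ (Corollary~\ref{alpha} and Proposition~\ref{as}).
\end{itemize}

\subsection{Relation to prior work}

\paragraph{Inertial dynamics.} Time scaling and averaging is due to Attouch, Bo\c t and Nguyen \cite{ABN}. Its stochastic form \cite{MFAO} builds on \cite{MFA}. For constant or zero geometric damping, the rate $\cO(t^{-2})$ under $t\bs\in L^2$ and $\alpha>3$ is obtained in \cite{MFAO2}; see also \cite{BS}. These results are upper bounds. The sufficiency of $t\bs\in L^2$ for $\beta=\Gamma$ is elementary, and our main contribution is the two-sided formula. Conditions comparing $\gamma\Gamma$ with $3/2$ go back to Attouch and Cabot \cite{AC}.

\paragraph{Worst cases of stochastic gradient descent.} The closest result that we know is that of Grimmer and Shen \cite{GS}. They compute the exact worst case of the \emph{last iterate} on smooth convex functions, for steps at most $3/(2L)$. It is a sum with one term per noise injection, as is the proximal version of Condat and Richt\'arik \cite{CR}. For nonsmooth functions, the last iterate and suffix averages are studied in \cite{SZ,HLPR,ZG}. General averaging weights are treated by Luner and Grimmer \cite{LG} without noise, and by Shen and Li \cite{SL} on quadratic functions. We know of no earlier matching bounds for arbitrary weights on smooth convex functions with noise.

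\paragraph{Borrowed ideas.} We compare the trajectory with its own past as in Shamir and Zhang \cite{SZ}. We combine hard instances by direct sums of Huber-type functions as in \cite{GS}. The bias of averaged iterates on non-quadratic functions is well known; see Dieuleveut, Durmus and Bach \cite{DDB}. Lemma~\ref{sun} rests on Riesz's rising sun construction \cite{Riesz}, and \eqref{K} is a one-sided Carleson-type quantity.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} defines the two worst-case problems. Section~\ref{sec:flow} proves the formula for the averaged flow, and Section~\ref{sec:inertial} applies it to \eqref{sys}. Two deterministic lemmas are proved in Appendix~\ref{app}.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $x_+=\max(x,0)$. We write $A\asymp B$ when $A/B$ lies between two positive constants. A \emph{noise measure} on $[0,S]$ is a measure
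\[
N=D^2\delta_0+n(s)\,ds,
\]
where $D\ge0$ and $n\ge0$ is bounded and Borel. Measures on $[0,S]$ are extended by zero to $\R$. The one-sided maximal function of a finite measure $\nu$ is $M^+\nu(u)=\sup_{y>0}\nu([u,u+y])/y$.

The measure $\tmu$ of \eqref{w} has mass at most $1$ and density at most $L$. In particular $K^{\tmu}_\tau\le L$.

\subsection{Assumptions on volatility and damping parameters}

Fix $L>0$. An \emph{objective} is a convex function $f$ on a real separable Hilbert space, with an $L$-Lipschitz gradient and a chosen minimizer $x^\star$. The process $W$ is a cylindrical Brownian motion. Diffusion coefficients are measurable, take Hilbert--Schmidt values, and are Lipschitz in the state, uniformly on bounded time intervals. Initial data are measurable with respect to the initial $\sigma$-algebra. With square-integrable initial data and the noise bounds below, the equations have unique solutions, whose suprema over bounded intervals are square integrable.

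The damping $\gamma\ge0$ and the envelope $\bs\ge0$ are Borel and locally bounded on $[t_0,\infty)$, and $\int_{t_0}^\infty 1/p<\infty$. Then $\Gamma'=\gamma\Gamma-1$ almost everywhere.

\begin{definition}
Let $\mu$ be a probability measure and $N$ a noise measure on $[0,S]$. We denote by $\cW(\mu,N)$ the supremum of $\EE[f(\int Z\,d\mu)-\min f]$ over all objectives, in all dimensions, and all solutions of
\begin{equation}\label{sgf}
dZ_s=-\nabla f(Z_s)\,ds+\sigma(s,Z_s)\,dW_s,\qquad \EE\|Z_0-x^\star\|^2\le D^2,\qquad \sup_x\|\sigma(s,x)\|^2_{\rm HS}\le n(s).
\end{equation}
\end{definition}

\begin{definition}
Given $\gamma$, $\bs$ and $D\ge0$, we denote by $\cE(t)$ the supremum of $\EE[f(X(t))-\min f]$ over all objectives, in all dimensions, and all solutions of \eqref{sys} with $\beta=\Gamma$ such that
\[
\sup_x\|\sigma(u,x)\|_{\rm HS}\le\bs(u),\qquad \EE\|X_0+\Gamma(t_0)V_0-x^\star\|^2\le D^2,\qquad \EE\|\Gamma(t_0)V_0\|^2\le D^2 .
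\]
\end{definition}

In proofs we normalize $x^\star=0$ and $\min f=0$. The descent lemma and $\|\nabla f\|^2\le2Lf$ then give
\begin{equation}\label{descent}
f(x)\le2f(y)+L\|x-y\|^2\qquad\text{for all }x,y.
\end{equation}
The gradient step $T=I-\nabla f/L$ is nonexpansive and satisfies $f\circ T\le f$.

\subsection{Time scaling and averaging}\label{sec:scaling}

We recall the reduction of \cite[Section 3.1]{MFAO}. The process $Y=X+\Gamma V$ satisfies $dY=-\Gamma\nabla f(Y)\,dt+\Gamma\sigma(t,Y)\,dW$. Hence $Z_{\theta(t)}=Y(t)$ solves \eqref{sgf} with $n(\theta(u))=\Gamma(u)\bs(u)^2$, and every solution of \eqref{sgf} arises in this way. Let $A(t)=\int_{t_0}^t1/\Gamma$. Integrating $\dot X=(Y-X)/\Gamma$ gives
\begin{equation}\label{aver}
X(t)=\int Z\,d\mu_t-e^{-A(t)}\Gamma(t_0)V_0 .
\end{equation}
Here $\mu_t$ is the probability measure on $[0,\theta(t)]$ with an atom $e^{-A(t)}$ at $0$ and with density
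\[
\rho_t(u)=e^{A(u)-A(t)}/\Gamma(u)^2
\]
at the point $\theta(u)$. The corresponding noise measure $N_t$ is the image under $\theta$ of the measure $D^2\delta_{t_0}+\Gamma(u)^2\bs(u)^2du$ on $[t_0,t]$.

\section{The worst case of an averaged stochastic gradient flow}\label{sec:flow}

\subsection{Main result}

For $c\in(0,\infty]$, let $h_c:\R\to\R$ be defined by $h_c(0)=0$ and $h_c'(x)=\min(Lx,c)$. It is quadratic for $x\le c/L$ and affine beyond. An instance of \eqref{sgf} is \emph{separable} if it is a finite direct sum of independent one-dimensional instances, each with an objective $h_c$, a state-independent diffusion coefficient and a centered Gaussian initial point. We write $\cW_{\rm sep}$ for the supremum over separable instances.

\begin{theorem}\label{main}
For all $L,S>0$, every probability measure $\mu$ on $[0,S]$ and every noise measure $N$,
\[
\frac1{128}\,\Phi(\mu,N)\le\cW_{\rm sep}(\mu,N)\le\cW(\mu,N)\le96\,\Phi(\mu,N).
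\]
\end{theorem}

Both bounds start from one identity. Write the drift in \eqref{sgf} as $-LZ+LT(Z)$. Variation of constants gives
\begin{equation}\label{duhamel}
Z_r=\int_0^rLe^{-L(r-v)}T(Z_v)\,dv+U_r,\qquad U_r=e^{-Lr}Z_0+\int_0^re^{-L(r-u)}\sigma(u,Z_u)\,dW_u .
\end{equation}
By the ordinary and stochastic Fubini theorems,
\begin{equation}\label{split}
\int Z\,d\mu=\int T(Z)\,d\tmu+\Xi,\qquad \Xi=w(0)Z_0+\int_0^Sw(u)\sigma(u,Z_u)\,dW_u,\qquad \EE\|\Xi\|^2\le\int w^2\,dN.
\end{equation}

\subsection{The upper bound}

Put $Z_a=0$ for $a<0$, and let $\varphi(s)=\EE f(Z_s)$.

\begin{lemma}\label{ito}
For all real $a<r\le S$,
\begin{equation}\label{past}
\frac12\,\EE\|Z_r-Z_a\|^2+\int_a^r(\varphi(s)-\varphi(a))\,ds\le\frac12N((a,r]).
\end{equation}
\end{lemma}

\begin{proof}
There is nothing to prove if $r<0$. Otherwise apply It\^o's formula to $\frac12\|Z_s-Z_a\|^2$ on $[a_+,r]$, and use $\langle\nabla f(Z_s),Z_s-Z_a\rangle\ge f(Z_s)-f(Z_a)$. If $a<0$, the initial term $\frac12\EE\|Z_0\|^2$ is at most $\frac12N(\{0\})$.
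\end{proof}

\begin{proposition}\label{upper}
Let $m$ be a measure on $[0,S]$ of mass at most $1$. Let $\tau\ge0$ satisfy $\int\tau\,dm\le1/L$, and assume that $K^m_\tau$ is bounded. Let $G$ be either $I$ or $T$, and let $\xi$ be a square-integrable random vector. Then every solution of \eqref{sgf} satisfies
\[
\EE f\Big(\xi+\int G(Z)\,dm\Big)\le96\int K^m_\tau\,dN+2L\,\EE\|\xi\|^2 .
\]
\end{proposition}

\begin{proof}
Write $K=K^m_\tau$, and fix any number $\cK>\int K\,dN$. Adding a small multiple of $\delta_0+ds$ to $N$ preserves this inequality and \eqref{sgf}. So we may assume $D>0$ and $\inf n>0$.

\emph{Step 1: a window length for each time.} Let $c^2=L\cK/2$, and let $R>0$ be the function that Lemma~\ref{reservoir} provides for the noise measure $N/c^2$. Put $\ell=\max(\tau,R)$. By part (ii) of that lemma,
\[
\bar\ell:=\int\ell\,dm\le\frac1L+\frac{\cK}{2c^2}=\frac2L .
\]
By part (i), $N([r-2\ell(r),r])\le9c^2\ell(r)^2$. Therefore
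\begin{equation}\label{cN}
\cN:=\int\frac{N([r-2\ell(r),r])}{\ell(r)}\,dm(r)\le9c^2\bar\ell\le9\cK .
\end{equation}

\emph{Step 2: spreading the weights over the windows.} Let $\nu$ be the restriction to $[0,S]$ of the mixture, with weights $dm(r)$, of the uniform distributions on $[r-\ell(r),r]$. Its density is at most $1/\min R$. We claim that, for $u\in[0,S]$,
\begin{equation}\label{maxnu}
M^+\nu(u)\le3K(u)+\int\frac{\one\{r-2\ell(r)\le u\le r\}}{\ell(r)}\,dm(r).
\end{equation}
Fix $y>0$. Only points $r\ge u$ with $r-\ell(r)\le u+y$ contribute to $\nu([u,u+y])$. Those with $\ell(r)\le y$ satisfy $r-u+\tau(r)\le3y$, so their total mass is at most $3yK(u)$. Those with $\ell(r)>y$ satisfy $r-2\ell(r)\le u$, and the fraction of their mass that falls in $[u,u+y]$ is at most $y/\ell(r)$. This proves \eqref{maxnu}.

By \eqref{past}, Lemma~\ref{sun} applies to $\varphi$. With \eqref{cN} and \eqref{maxnu}, it gives
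\begin{equation}\label{phinu}
\int\varphi\,d\nu\le\frac12\int M^+\nu\,dN\le\frac12(3\cK+\cN)\le6\cK .
\end{equation}

\emph{Step 3: comparison with the window averages.} Define
\[
\hat Z_r=\frac1{\ell(r)}\int_{r-\ell(r)}^rZ_a\,da,\qquad Q=\xi+\int G(Z)\,dm,\qquad Q'=\int G(\hat Z)\,dm .
\]
Convexity, $f(0)=0$ and $f\circ G\le f$ give $\EE f(Q')\le\int\varphi\,d\nu$. For $r-\ell(r)\le a\le r$, inequality \eqref{past} and $\varphi\ge0$ give
\[
\EE\|Z_r-Z_a\|^2\le2\ell(r)\varphi(a)+N([r-\ell(r),r]).
\]
Since $G$ is nonexpansive, the Cauchy--Schwarz and Jensen inequalities yield
\[
\EE\|Q-Q'\|^2\le2\EE\|\xi\|^2+2\bar\ell\int\frac{\EE\|Z_r-\hat Z_r\|^2}{\ell(r)}\,dm(r)
\le2\EE\|\xi\|^2+\frac4L\Big(2\int\varphi\,d\nu+\cN\Big).
\]
By \eqref{descent}, \eqref{cN} and \eqref{phinu},
\[
\EE f(Q)\le10\int\varphi\,d\nu+4\cN+2L\,\EE\|\xi\|^2\le96\cK+2L\,\EE\|\xi\|^2 .
\]
Finally, let $\cK$ decrease to $\int K\,dN$.
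\end{proof}

The upper bound of Theorem~\ref{main} follows from \eqref{split}, by taking $m=\tmu$, $G=T$ and $\xi=\Xi$.

\subsection{The lower bound}

The next lemma measures the bias that noise produces on $h_c$.

\begin{lemma}\label{oned}
Consider the one-dimensional instance with objective $h_c$, diffusion coefficient $\sqrt{n(s)}$ and a centered Gaussian initial point of variance $D^2$. If $c=\infty$, its expected error equals $\frac L2\int w^2dN$. If $c<\infty$, its expected error is at least
\begin{equation}\label{bias}
\int\sup_{0\le a\le v}\Big[c\,\sqrt{\frac{N([a,v])}{2\pi}}-\frac{c^2}2(v-a)\Big]\,d\tmu(v)-\frac{c^2}L .
\end{equation}
\end{lemma}

\begin{proof}
If $c=\infty$, then $T=0$, and the claim follows from \eqref{split} and It\^o's isometry.

Let $c<\infty$. Then $T(x)=(x-c/L)_+\ge0$, so \eqref{duhamel} gives $Z_a\ge U_a$. Since $h_c'\le c$, we have for $0\le a\le v$
\[
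Z_v\ge B-c(v-a),\qquad B=U_a+\int_a^v\sqrt{n}\,dW .
\]
The variable $B$ is a centered Gaussian with variance at least $N([a,v])$. For any real $y$, symmetry gives
\[
\EE(B-y)_+=\tfrac12\EE|B-y|-\tfrac y2\ge\tfrac12\EE|B|-\tfrac y2 .
\]
Hence
\[
\EE\,T(Z_v)\ge\sqrt{\frac{N([a,v])}{2\pi}}-\frac c2(v-a)-\frac c{2L}.
\]
Take the supremum over $a$ and integrate against $\tmu$. As $\EE\,\Xi=0$, identity \eqref{split} turns the result into a lower bound on $\EE\int Z\,d\mu$. The inequality $h_c(x)\ge cx-c^2/(2L)$ then gives \eqref{bias}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
We may assume $N\ne0$. The idea is to assign a price to noise at each time. The noise allocation that is most profitable at these prices then provides a function $\tau$ for \eqref{Phi}.

\emph{Step 1: homogeneity and direct sums.} Multiplying the state by $\lambda>0$ replaces $h_c$ by $h_{\lambda c}$, and multiplies both the noise measure and the error by $\lambda^2$. Taking a direct sum adds the noise measures and the errors, and preserves $L$. So $\cW_{\rm sep}(\mu,\cdot)$ is positively homogeneous and superadditive, hence concave. It is finite by the upper bound.

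For a noise measure $P$, put
\[
H_P(v)=\sup_{0\le a\le v}\big[\sqrt{P([a,v])}-(v-a)\big]\ge0 .
\]
Lemma~\ref{oned}, applied with $c^2=2$ and the noise measure $\pi P$, gives
\begin{equation}\label{test}
\int H_P\,d\tmu\le\frac2L+\pi\,\cW_{\rm sep}(\mu,P).
\end{equation}

\emph{Step 2: prices.} Take $\delta\le1/L$ such that $S/\delta$ is an integer. Divide $[0,S]$ into the cells $J_0=\{0\}$ and $J_j=((j-1)\delta,j\delta]$, and discard the cells with $N(J_j)=0$. For a vector $z\ge0$ indexed by the remaining cells, let
\[
P_z=\sum_j z_j\,N|_{J_j}/N(J_j).
\]
The vector $z^0=(N(J_j))_j$ is interior to the orthant, and $P_{z^0}=N$. The concave function $g(z)=\cW_{\rm sep}(\mu,P_z)$ therefore has a supergradient $\kappa^0$ at $z^0$. By homogeneity, $g(z^0)=\langle\kappa^0,z^0\rangle$ and $g(z)\le\langle\kappa^0,z\rangle$ for all $z\ge0$. In particular $\kappa^0\ge0$. Put $\kappa_j=\kappa^0_j+\delta>0$.

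\emph{Step 3: the most profitable allocation.} The function
\[
\Lambda(z)=\int H_{P_z}\,d\tmu-2\pi\langle\kappa,z\rangle
\]
is continuous on the orthant. It tends to $-\infty$ at infinity, since $H_{P_z}\le(\sum_jz_j)^{1/2}$. Let $z^*$ be a maximizer, and put $H=H_{P_{z^*}}$. From $\Lambda(z^*)\ge\Lambda(0)=0$ and \eqref{test} we get
\[
\int H\,d\tmu\le\frac2L+\pi\langle\kappa,z^*\rangle\le\frac2L+\frac12\int H\,d\tmu .
\]
Thus $\int H\,d\tmu\le4/L$, and $\tau=(H+1/L)/5$ is admissible in \eqref{Phi}.

\emph{Step 4: optimality bounds $K^{\tmu}_\tau$.} Fix a remaining cell $J_j$, a point $u\in J_j$ and $y>0$. Let
\[
E(y)=\{r\in[j\delta,S]:\ r-u+\delta+H(r)\le y\}.
\]
Increase $z^*_j$ by $4y^2$. The new function $H_{P_z}$ is at least $H$ everywhere. For $r\ge j\delta$, taking $a=\inf J_j$ shows that it is at least $2y-(r-u+\delta)$. So it exceeds $H$ by at least $y$ on $E(y)$. Maximality of $z^*$ gives $y\,\tmu(E(y))\le8\pi\kappa_jy^2$.

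If $r\ge u$ and $r-u+\tau(r)\le y$, then $y\ge1/(5L)$ and $r\in[u,j\delta]\cup E(5y)$. Since $\tmu([u,j\delta])\le L\delta$, we obtain
\[
K^{\tmu}_\tau(u)\le40\pi\kappa_j+5L^2\delta .
\]
Integrating against $N$ gives
\[
\int K^{\tmu}_\tau\,dN\le40\pi\,\cW_{\rm sep}(\mu,N)+(40\pi+5L^2)\,\delta\,N([0,S]).
\]
Letting $\delta\to0$, the infimum in \eqref{Phi} is at most $40\pi\,\cW_{\rm sep}$. The first term of \eqref{Phi} is at most $2\cW_{\rm sep}$ by Lemma~\ref{oned}. Since $40\pi+2<128$, the proof is complete.
\end{proof}

\subsection{Explicit bounds}

The following estimates involve $\mu$ itself, and they suffice for most of our applications. Put
\[
k(u)=\sup_{b\in[u,S]}\frac{\mu([u,b])^2}{(b-u)\,\mu([u,b])+1/L}.
\]

\begin{corollary}\label{explicit}
If $\inf\tau>0$ and $\int\tau\,d\mu\le1/L$, then
\[
2^{-11}\int k\,dN\le\cW(\mu,N)\le96\int K^\mu_\tau\,dN .
\]
\end{corollary}

\begin{proof}
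The upper bound is Proposition~\ref{upper} with $m=\mu$, $G=I$ and $\xi=0$.

For the lower bound, let $\tau'$ be admissible in \eqref{Phi}, and let $q=\mu([u,b])>0$. By \eqref{w}, $w(u)+\tmu([u,b])\ge q$. If $w(u)\ge q/2$, then $Lw(u)^2\ge Lq^2/4$. Otherwise $\tmu([u,b])\ge q/2$, while Markov's inequality gives $\tmu\{\tau'>4/(Lq)\}\le q/4$. In that case
\[
K^{\tmu}_{\tau'}(u)\ge\frac{q/4}{b-u+4/(Lq)} .
\]
Taking the supremum over $b$, we get $Lw^2+K^{\tmu}_{\tau'}\ge k/16$. Now apply Theorem~\ref{main}.
\end{proof}

For $\mu=\delta_S$ and $\tau=1/L$, both kernels equal $1/(S-u+1/L)$. Up to constants, this is the continuous-time counterpart of the formula of \cite{GS}. For averages, the additive lower bound $\int k\,dN$ can have the wrong order, even at constant noise intensity.

\begin{corollary}[Averaging checkpoints]\label{check}
Let $h\ge2/L$, $S=Jh$, $\mu=\frac1J\sum_{j=1}^J\delta_{jh}$ and $N=\sigma_0^2\,ds$. Then $\cW(\mu,N)\asymp\sigma_0^2\log(Lh)$ with absolute constants, for every $J\ge1$. On the other hand, $\int k\,dN\le2\sigma_0^2$ once $J\ge Lh$.
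\end{corollary}

\begin{proof}
For $\tau=1/L$ and $u\in((j-1)h,jh]$, we have
\[
K^\mu_\tau(u)\le\frac1J\max\Big(\frac1{jh-u+1/L},\frac1h\Big).
\]
Corollary~\ref{explicit} then gives the upper bound.

Now let $\tau$ be admissible in \eqref{Phi}. The disjoint intervals $I_j=[jh-1/L,jh]$ satisfy $\tmu(I_j)\ge1/(2J)$. For at least $J/2$ indices $j$, we have $\int_{I_j}\tau\,d\tmu\le2/(JL)$. For such an index, $\tmu(I_j\cap\{\tau\le8/L\})\ge1/(4J)$, so
\[
K^{\tmu}_\tau(u)\ge\frac1{4J(jh-u+8/L)}\qquad\text{on }[(j-1)h,\,jh-1/L].
\]
Hence $\Phi\ge\frac18\sigma_0^2\log\frac{Lh+8}9$, and Theorem~\ref{main} gives the lower bound.

Finally, $k\le\max(L/J^2,\,2/(Jh))$. The two terms bound the intervals $[u,b]$ that contain one checkpoint and several checkpoints, respectively.
\end{proof}

\section{From the averaged flow to the inertial system}\label{sec:inertial}

\subsection{Worst-case error under general $\gamma$}

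\begin{theorem}\label{inertial}
Let $\gamma\ge0$ and $\bs\ge0$ be locally bounded, with $\int_{t_0}^\infty1/p<\infty$, and let $\beta=\Gamma$. For all $L>0$, $D\ge0$ and $t>t_0$, we have $\cW(\mu_t,N_t)\le\cE(t)\le4\cW(\mu_t,N_t)$. Consequently
\[
\frac1{128}\,\Phi(\mu_t,N_t)\le\cE(t)\le384\,\Phi(\mu_t,N_t).
\]
\end{theorem}

\begin{proof}
Taking $V_0=0$ in Section~\ref{sec:scaling} gives $\cW\le\cE$. By \eqref{aver} and \eqref{descent}, $\cE\le2\cW+Le^{-2A(t)}D^2$. Since $w(0)\ge e^{-A(t)}$, Lemma~\ref{oned} gives $Le^{-2A(t)}D^2\le2\cW$. Now apply Theorem~\ref{main}.
\end{proof}

In the next two corollaries the lower bound is taken at a later time, $t+1$ or $2t$. This is because noise injected just before $t$ has not yet moved $X(t)$. Theorem~\ref{inertial} itself needs no such shift.

\begin{corollary}\label{regular}
Assume $1\le\gamma\Gamma\le3/2$ on $[t_0,\infty)$, and put
\[
\mathcal I(t)=\frac{D^2}{\Gamma(t)^2+\theta(t)}+\int_{t_0}^t\frac{\Gamma(u)^2\bs(u)^2}{\Gamma(t)^2+\theta(t)-\theta(u)}\,du .
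\]
There is a constant $C$, depending only on $L$ and $\Gamma(t_0)$, such that $\cE(t)\le C\mathcal I(t)$ and $\mathcal I(t)\le C\cE(t+1)$ for all $t>t_0$. In particular:
\begin{enumerate}[label=(\roman*)]
\item $\cE=\cO(1/\theta)$ if and only if $\theta\mathcal I$ is bounded. This holds whenever $\sqrt\theta\,\bs\in L^2$.
\item Let $\gamma=at^{-r}$ with $a>0$ and $0\le r<1$, let $t_0$ be large enough, and let $\bs$ be non-increasing. Then $\cE(t)=\cO(t^{-1-r})$ if and only if
\[
\int_{t_0}^\infty t^{2r}\bs(t)^2\,dt<\infty\qquad\text{and}\qquad \bs(t)^2=\cO\Big(\frac1{t^{2r+1}\log t}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The assumption says $0\le\Gamma'\le1/2$. Write $\Gamma_0=\Gamma(t_0)$ and $x=\theta(t)-\theta(u)$.

\emph{Upper bound.} The logarithmic derivative of $\rho_t$ is $(1-2\Gamma')/\Gamma\ge0$, so $\rho_t\le\Gamma(t)^{-2}$. The same monotonicity gives $e^{A(t)}\ge\Gamma(t)^2/\Gamma_0^2$ and $1\ge\rho_t(t_0)\theta(t)$. Hence $e^{-A(t)}\le2\Gamma_0^2/(\Gamma(t)^2+\theta(t))$. For $\tau=1/L$, we have
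\[
K^{\mu_t}_\tau(\theta(u))\le\min\big(x^{-1},\Gamma(t)^{-2}\big)+Le^{-A(t)}\one\{u=t_0\}.
\]
Corollary~\ref{explicit} and Theorem~\ref{inertial} give $\cE\le C\mathcal I$.

\emph{Lower bound.} Let $u\le t$, $x_1=\theta(t+1)-\theta(u)$ and $\Gamma_1=\Gamma(t+1)$. Since $\Gamma$ is non-decreasing, $A(t+1)-A(u)\ge x_1/\Gamma_1^2$. So $\mu_{t+1}$ gives mass at least $x_1/(x_1+\Gamma_1^2)$ to $[\theta(u),\theta(t+1)]$. For this measure,
\[
k(\theta(u))\ge\frac1{x_1+\Gamma_1^2}\Big(1+\frac{x_1+\Gamma_1^2}{Lx_1^2}\Big)^{-1}.
\]
We have $x_1\ge\Gamma(t)\ge\Gamma_0$, $\Gamma_1\le\Gamma(t)+1/2$ and $x_1\le x+\Gamma_1$. The right-hand side is therefore at least $C^{-1}/(x+\Gamma(t)^2)$, and Corollary~\ref{explicit} gives $\mathcal I(t)\le C\cE(t+1)$.

(i) The equivalence follows from the two bounds. For the sufficient condition, use
\[
\frac{\theta(t)\Gamma(u)^2}{\Gamma(t)^2+x}\le\Gamma(u)^2+\theta(u)\le\Gamma_0^2+2\theta(u).
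\]
The last step follows from $(\Gamma^2)'\le\Gamma$.

(ii) Since $\gamma$ is non-increasing, $\gamma\Gamma\ge1$. By l'H\^opital's rule, $\gamma\Gamma\to1$. So the assumption holds for large $t_0$, with $\Gamma\asymp t^r$ and eventually $\theta\asymp t^{1+r}$. For large $t$,
\[
\theta(t)\mathcal I(t)\asymp D^2+\int_{t_0}^{t/2}u^{2r}\bs(u)^2\,du+t^{2r+1}\int_{t/2}^t\frac{\bs(u)^2}{t^r+t-u}\,du .
\]
Up to constants, the last integral lies between $\bs(t)^2\log t$ and $\bs(t/2)^2\log t$.
\end{proof}

\subsection{The case $\gamma(t)=\alpha/t$ and $\beta(t)=t/(\alpha-1)$}

For $\alpha>1$, we have
\[
\theta(t)=\frac{t^2-t_0^2}{2(\alpha-1)},\qquad \mu_t([0,\theta(u)])=\Big(\frac ut\Big)^{\alpha-1},\qquad \rho_t(u)=(\alpha-1)^2\,t^{1-\alpha}u^{\alpha-3}.
\]

\begin{corollary}\label{alpha}
Let $\alpha>1$ and $t_*=t^{(\alpha-1)/(\alpha+1)}$. Put
\[
\omega_t(u)=\begin{cases}t^{-2},&\alpha\ge3,\\ t^{1-\alpha}\max(u,t_*)^{\alpha-3},&\alpha<3,\end{cases}
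\qquad
\mathcal J(t)=D^2\omega_t(t_0)+\int_{t_0}^t\omega_t(u)\,u^2\bs(u)^2\,du .
\]
There is a constant $C$, depending only on $\alpha$ and $L$, such that $\cE(t)\le C\mathcal J(t)$ and $\mathcal J(t)\le C\cE(2t)$ for all large $t$. In particular:
\begin{enumerate}[label=(\roman*)]
\item If $\alpha\ge3$, then $\cE(t)=\cO(t^{-2})$ if and only if $t\bs\in L^2$.
\item If $\bs(t)=t^{-q}$ with $0\le q<3/2$, then, as $t\to\infty$,
\[
\cE(t)\asymp\begin{cases}t^{1-2q},&\alpha>2q,\\ t^{1-2q}\log t,&\alpha=2q,\\ t^{-(2q+1)(\alpha-1)/(\alpha+1)},&\alpha<2q.\end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $t$ be so large that $t_0\le t_*\le t$. The interval $I_*=[0,\theta(t_*)]$ has $\mu_t$-mass $t_*^{-2}$. So $\tau=(1+t_*^2\one_{I_*})/(2L)$ is admissible in Corollary~\ref{explicit}. Treating $I_*$ and its complement separately gives
\[
K^{\mu_t}_\tau(\theta(u))\le2Lt_*^{-4}\,\one\{u\le t_*\}+\sup_{\max(u,t_*)\le v\le t}\rho_t(v)\le C\omega_t(u),
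\]
because $t_*^{-4}=t^{1-\alpha}t_*^{\alpha-3}$. This proves the upper bound.

For the lower bound, let $u\in[t_0,t]$. Put $v=t$ if $\alpha\ge3$, and $v=\max(u,t_*)$ otherwise. The interval $[\theta(u),\theta(2v)]$ has length at most $2v^2/(\alpha-1)$. Its $\mu_{2t}$-mass is at least $(1-2^{1-\alpha})(v/t)^{\alpha-1}$. Since $v^2(v/t)^{\alpha-1}\ge1$, we get
\[
k(\theta(u))\ge C^{-1}t^{1-\alpha}v^{\alpha-3}=C^{-1}\omega_t(u),
\]
and Corollary~\ref{explicit} applies.

Claim (i) is immediate. Claim (ii) follows by evaluating $\mathcal J$, which in that case satisfies $\mathcal J(2t)\asymp\mathcal J(t)$.
\end{proof}

The hard instances above depend on the horizon. The threshold in (i) also holds for a fixed instance, and for almost sure rates.

\begin{proposition}\label{as}
Let $\gamma=\alpha/t$ with $\alpha>3$.
\begin{enumerate}[label=(\roman*)]
\item If $t\bs\in L^2$, then $f(X(t))-\min f=o(t^{-2})$ almost surely. This holds for every objective, every diffusion coefficient bounded by $\bs$, and all square-integrable initial data.
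\item If $t\bs\notin L^2$, there are a quadratic objective on $\ell^2$ and a state-independent $\sigma$ with $\|\sigma(t)\|_{\rm HS}=\bs(t)$ for which the solution started at rest at the minimizer satisfies
\[
\limsup_{t\to\infty}t^2\big(f(X(t))-\min f\big)=\infty\qquad\text{almost surely.}
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{past} with $a<0$, the integral $\int_0^\infty f(Z_s)\,ds$ has finite expectation, so it is finite almost surely. The weights $t^2\rho_t(u)=(\alpha-1)^2(u/t)^{\alpha-3}$, for $u\le t$, are bounded and tend to $0$ for each fixed $u$. Also $t^2e^{-A(t)}\to0$. Dominated convergence gives $t^2\int f(Z)\,d\mu_t\to0$ almost surely. Conclude with \eqref{aver}, \eqref{descent} and Jensen's inequality.

(ii) Let $f(x)=\frac12\sum_{j\ge1}x_j^2/\theta(t_j)$, where $t_j\uparrow\infty$ and $\theta(t_1)\ge1/L$. Let $\sigma(t)$ be diagonal, with entries $2^{-j/2}\bs(t)$. The coordinate $X_j(t_j)$ is a centered Gaussian. A noise increment of $Z_j$ at time $s=\theta(u)$, with $u\le t_j/2$, enters it with the coefficient
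\[
\int_{[s,\theta(t_j)]}e^{-(r-s)/\theta(t_j)}\,d\mu_{t_j}(r)\ge\frac1{2e}.
\]
So the variance of $X_j(t_j)$ is at least $2^{-j}(2e)^{-2}\int_{t_0}^{t_j/2}\Gamma^2\bs^2$. Choose $t_j$ so that this exceeds $j^6$. Then $\mathbb P(|X_j(t_j)|\le j)\le j^{-2}$. By the Borel--Cantelli lemma, almost surely $\theta(t_j)f(X(t_j))\ge j^2/2$ for all large $j$.
\end{proof}

\subsection{The worst case is not additive}

We finish by showing that no formula of the form $\int\kappa\,dN_t$, with $\kappa$ independent of the noise, can replace \eqref{Phi} in Theorem~\ref{inertial}. Write $\cE(t;\bs)$ to display the envelope.

\begin{proposition}\label{nonadd}
Let $\gamma=3/t$ and $D=0$. For all large $t$, there are $J=\lfloor\log_2(\sqrt L\,t/2)\rfloor$ bounded envelopes $\bs_1,\dots,\bs_J$, no two of which are nonzero at the same time, such that
\[
\cE\Big(t;\sum_j\bs_j\Big)\ge\frac J{512\pi}\sum_j\cE(t;\bs_j)>0 .
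\]
The lower bound on the left-hand side already holds in dimension one.
\end{proposition}

\begin{proof}
Since $D=0$, we have $V_0=0$ and $\cE=\cW$. On $(0,S]$, where $S=\theta(t)$, the measure $\mu_t$ has the constant density $\rho=4/t^2$. Put $y_j=2^j/L$. Then $\rho\sum_{j\le J}y_j^2\le4/(3L)$, and $2y_J<S$ for large $t$. Choose $\bs_j$ so that its noise measure is uniform on $[S-2y_j,S-y_j)$, with mass $y_j^{-2}$.

Consider $\bs_j$ alone. By \eqref{past}, $Z$ vanishes before $S-2y_j$, and $\EE\|Z_r\|^2\le y_j^{-2}$ afterwards. Minkowski's inequality gives $\EE\|X(t)\|^2\le4\rho^2$, so $\cE(t;\bs_j)\le2L\rho^2$. This quantity is positive by Lemma~\ref{oned}.

For the sum of the envelopes we use \eqref{bias}, whose integrand is non-negative. On each of the disjoint intervals $[S-y_j,S-y_j/2)$, the density of $\tmu$ is $\rho(1-e^{-L(S-v)})\ge\rho/2$. Take $a=S-2y_j$ there. The expected error is then at least
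\[
\sum_j\frac{\rho y_j}4\Big(\frac c{\sqrt{2\pi}\,y_j}-c^2y_j\Big)-\frac{c^2}L\ge\frac{cJ\rho}{4\sqrt{2\pi}}-\frac{2c^2}L .
\]
The maximum over $c$ is $LJ^2\rho^2/(256\pi)$, while $\sum_j\cE(t;\bs_j)\le2JL\rho^2$.
\end{proof}

\section{Conclusion}

For smooth convex objectives and $\beta=\Gamma$, formula \eqref{Phi} determines how far the dimension-free bounds on the expected objective error in \cite{MFAO} can be improved. Only absolute constants remain, and we have not tried to optimize them. The formula also shows a difference between an average and a last iterate: for an average, separate noise injections can reinforce one another through the bias that they create. We have not determined the worst case in a fixed dimension, for other geometric dampings, or in discrete time.

\appendix
\section{Auxiliary results}\label{app}

\begin{lemma}\label{sun}
Let $N$ be a noise measure. Let $\varphi$ be a bounded Borel function on $(-\infty,S]$ that vanishes on $(-\infty,0)$ and satisfies
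\[
\int_a^b(\varphi(s)-\varphi(a))\,ds\le\tfrac12N((a,b])\qquad\text{for all }a<b\le S .
\]
Then $\int\varphi\,d\nu\le\frac12\int M^+\nu\,dN$ for every measure $\nu$ on $[0,S]$ with bounded density.
\end{lemma}

\begin{proof}
Let $\bar\rho$ bound the density. For $\lambda>0$, put $\Psi(u)=\nu((-\infty,u])-\lambda u$. The set
\[
O_\lambda=\{M^+\nu>\lambda\}=\{u:\ \Psi(b)>\Psi(u)\text{ for some }b>u\}
\]
is open, bounded and contained in $(-\infty,S)$.

For $u\in[0,S]$, let $b_\lambda(u)$ be the smallest maximizer of $\Psi$ on $[u,S]$. Then $b_\lambda(u)\notin O_\lambda$ and $[u,b_\lambda(u))\subset O_\lambda$. So $b_\lambda(u)=u$ if $u\notin O_\lambda$. Otherwise $b_\lambda(u)$ is the right endpoint of the component of $O_\lambda$ that contains $u$.

The function $\lambda\mapsto\max_{b\in[u,S]}\{\nu([u,b])-\lambda(b-u)\}$ is convex and Lipschitz. Its derivative is $u-b_\lambda(u)$ for almost every $\lambda$. It equals $\nu([u,S])$ at $\lambda=0$ and vanishes at $\lambda=\bar\rho$. Hence
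\begin{equation}\label{tails}
\nu([u,S])=\int_0^{\bar\rho}(b_\lambda(u)-u)\,d\lambda .
\end{equation}

Define a signed measure on $[0,S]$, of total variation at most $2S$, by
\[
\eta_\lambda=\one_{O_\lambda}(s)\,ds-\sum_{(a,b)}(b-a)\,\delta_a ,
\]
where the sum runs over the components $(a,b)$ of $O_\lambda$ with $a\ge0$. Then $\eta_\lambda([u,S])=b_\lambda(u)-u$ for every $u\in[0,S]$. These tails are monotone in $\lambda$, so the family $(\eta_\lambda)$ is measurable. By \eqref{tails}, $\nu=\int_0^{\bar\rho}\eta_\lambda\,d\lambda$.

Since $\varphi$ vanishes on $(-\infty,0)$, the hypothesis gives
\[
\int\varphi\,d\eta_\lambda=\sum_{(a,b):\,b>0}\int_a^b(\varphi(s)-\varphi(a))\,ds\le\tfrac12N(O_\lambda).
\]
Here the sum runs over all components with $b>0$, and we used that $N$ has no atom in $(0,S]$. Integrating in $\lambda$ finishes the proof.
\end{proof}

\begin{lemma}\label{reservoir}
Let $P=D^2\delta_0+n(s)\,ds$ be a noise measure with $D>0$ and $\inf n>0$. There is a continuous function $R:[0,S]\to(0,\infty)$ such that:
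\begin{enumerate}[label=(\roman*)]
\item $P([a,r])\le(R(r)+r-a)^2$ for all $r\in[0,S]$ and all real $a\le r$;
\item $\int(R-\tau)_+\,dm\le\frac12\int K^m_\tau\,dP$ for every finite measure $m$ on $[0,S]$ and every Borel $\tau\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Solve $y'=n-2\sqrt y$ with $y(0)=D^2$. The right-hand side is locally Lipschitz in $y>0$, is bounded above, and is positive for small $y$. So there is an absolutely continuous solution on $[0,S]$ that stays bounded away from $0$. Put $R=\sqrt y$ and $b(r)=r+R(r)$. Then $b(0)=D$ and $2Rb'=n$, so $b$ is increasing.

(i) If $a>0$, then
\[
P([a,r])=\int_a^r2(b(v)-v)\,b'(v)\,dv\le\int_a^r2(b(v)-a)\,b'(v)\,dv\le(b(r)-a)^2 .
\]
If $a\le0$, then $P([a,r])\le D^2+\int_0^r2bb'=b(r)^2\le(b(r)-a)^2$.

(ii) We have
\[
(R(r)-\tau(r))_+=(D-r-\tau(r))_++\int_0^r\one\{r+\tau(r)<b(u)\}\,b'(u)\,du .
\]
Integrate against $m$. The first term contributes
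\[
\int_0^Dm\{r:\ r+\tau(r)<x\}\,dx\le\tfrac12D^2K^m_\tau(0).
\]
The second term contributes
\[
\int_0^Sm\{r\ge u:\ r-u+\tau(r)<R(u)\}\,b'(u)\,du\le\int_0^SK^m_\tau R\,b'\,du=\frac12\int_0^SK^m_\tau\,n\,du .\qedhere
\]
\end{proof}

\end{document}
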